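# Change Propagation for Race-Free Fork-Join Programs in Work Almost Linear in the Trace Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-adjusting computation makes a static program dynamic by recording a run and repairing the record when the input changes. Its guiding principle is that a repair should cost about as much as the difference between the two runs. Existing guarantees restrict the program or assume help in choosing what to reuse. In the parallel setting they require write-once memory and a fixed correspondence between the runs.

We prove the principle, up to subpolynomial factors in the work, for all deterministic race-free fork-join programs on a word RAM. Let $\delta$ be the number of changed input cells plus the edit distance between the two runs. Here matched steps must keep their serial order and their dependencies, and addresses and thread identifiers are compared literally. Given a bound $s$ on the program's span and any fixed $\varepsilon>0$, we propagate an update in $\tilde O(\delta\min\{\delta^{\varepsilon},s^4\})$ expected work and $\tilde O(s^{4+4/\varepsilon})$ span. Programs may overwrite memory and repeat states, and they need no annotations. Every such program of polylogarithmic span therefore has a batch-dynamic version with $\tilde O(\delta)$ work and polylogarithmic span.

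The order of the steps cannot be left out of the distance. Under the Orthogonal Vectors Hypothesis, updates can require almost linear time even when the two runs have polylogarithmic span and, viewed as sets of steps, differ in only polylogarithmically many elements.

## 1 Introduction

Self-adjusting computation reduces the design of a dynamic algorithm to the design of a *stable* static one, whose execution changes little when its input changes little [1, 4]. The static algorithm is run once and its trace is stored. After an update, a generic *change propagation* algorithm converts the old trace into the new one. The reach of this approach depends on which programs change propagation can handle, and on which measure of change governs its cost.

For sequential programs, the classical bounds assume write-once memory, calls that can be uniquely identified, and common calls that keep their order [1, 4]. Later work allows general imperative programs [2, 15] and measures change by an edit distance between traces [21]. In those cost semantics, however, the choice of what to reuse is nondeterministic. A cheap repair is shown to exist, and finding it is left to keys and memoization points supplied by the programmer.

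For parallel programs, Anderson, Blelloch, Baweja and Acar [6] give bounds for nested fork-join computations. Their programs write each tracked location once. Their distance compares two traces position by position, and charges for the entire computation beneath a read whose value changed. A subcomputation that is unchanged but is now called from elsewhere is paid for in full.

In this paper we show that a small edit distance is enough by itself. We consider ordinary race-free programs with mutable shared memory, and regard a run as a sequence of machine steps. The distance $\delta$ of an update is the number of changed input cells, plus the number of steps that must be removed from the two runs to make them agree in content, serial order and dependencies. The distance $\delta_0\le\delta$ drops the condition on dependencies, and is an ordinary string edit distance (Definition 4.1). The algorithm is told neither the distance nor which steps correspond.

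Throughout, $N$ bounds the input size and the work of the program, and $s$ bounds its span, on every input considered. The notation $\tilde O$ hides factors polylogarithmic in $N$.

**Theorem 1.1 (Efficiency).** *Fix $\varepsilon>0$. Consider a deterministic race-free fork-join program as in Section 2, with $N$ and $s$ known. After an initial run with $\tilde O(N)$ work and $\tilde O(s)$ span, each update of distance $\delta$ can be propagated in*

$$\tilde O\big(\delta\cdot\min\{\delta^{\varepsilon},\,s^4\}\big)\ \text{expected work}\qquad\text{and}\qquad \tilde O\big(s^{4+4/\varepsilon}\big)\ \text{worst-case span}.$$

*The result is always correct, and $O(N)$ words are stored between updates.*

The bounds are not amortized, and updates may be chosen adaptively. The theorem combines two algorithms that share one representation of the trace.

**Theorem 1.2.** *For the same programs, an update can be propagated*

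*(a) sequentially, with no error, in expected time $\tilde O(\delta_0)\cdot 2^{O(\sqrt{\log\delta_0\log\log\delta_0})}$;*

*(b) deterministically, in $\tilde O(\delta s^4)$ work and $\tilde O(s^2)$ span.*

Any method that maintains the trace by inserting and deleting single steps needs $\Omega(\delta_0)$ operations, so part (a) is optimal among such methods up to subpolynomial factors. One might hope to move blocks of steps for free, and pay only for steps that occur in one run and not the other. Let $\delta_{\rm set}$ be the number of changed input cells plus the size of the symmetric difference between the two multisets of steps.

**Theorem 1.3 (Hardness of reordering).** *Assume the randomized Orthogonal Vectors Hypothesis. There is a race-free program of span $O(\log^3N)$, in which no thread state repeats, whose output cannot be maintained without error using polynomial preprocessing time and $\delta_{\rm set}^{O(1)}N^{1-\gamma}$ expected time per update, for any $\gamma>0$.*

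In summary, the contributions are:

- a sequential algorithm that aligns the two runs while it is still discovering the second;
- a deterministic parallel algorithm for programs with overwrites and changing fork structure;
- a conditional lower bound showing that neither extends to unordered comparison of runs.

### 1.1 Technical Overview

Suppose we have simulated $j$ steps of the new run, and believe that this point corresponds to step $i$ of the old run. If we know the cells on which the two memories differ, we can jump to the next disagreement between the runs in polylogarithmic time. The difficulty is to find the right offset $i-j$. A state may occur many times in the old run, and changing the offset by $d$ costs $d$ operations, because the set of differing cells must be kept current. Trying every plausible offset at every disagreement takes quadratic time.

Our sequential algorithm uses the fact that $B^r$ edits move the right offset by at most $B^r$. If the offset is known to within $O(B^{r+1})$, then one of $O(B)$ narrower bands contains it throughout the next $B^r$ edits. We repeatedly recurse on a random band. Occasionally we *audit* a call, by running all remaining bands from the same point and discarding those that get no farther. An audit discards at least half of the bands in expectation. The correct band is at risk only when the audited call made real progress, and audits are too rare to be likely to hit any of the first $B$ such calls. Each level of recursion therefore loses only a factor polylogarithmic in $B$.

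The parallel algorithm runs all threads of the new execution in rounds, and tries in each round to finish each thread by copying from the old trace. Since the span is $s$, a state occurs at most $s$ times, so we can afford to pair its $c$-th new occurrence with its $c$-th old one. Two obstacles remain.

First, the old step may have predecessors that have not been reused. We then give up both that step and one such predecessor. At least one of the two can be charged to the distance.

Second, a cell may temporarily hold a changed value, and be restored before most of its many readers run. We cannot afford to notify those readers. Instead we push the changed cells down a balanced tree built over the current threads, and abandon any subtree that receives at least as many cells as it has threads. The predecessors and successors of a step form only $O(s)$ intervals of the trace, and this implies that few threads are abandoned.

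### 1.2 Related Work

***Parallel change propagation.*** The closest result is that of Anderson et al. [6], which generalizes earlier bounds for round-synchronous programs [3]. Section 4.3 compares it with ours. The systems of Burckhardt et al. [10] and Bhatotia et al. [8] support parallel programs with repeated writes, without bounds on update time.

***Choosing what to reuse.*** Acar, Blume and Donham [5] model memoization by a nondeterministic oracle. Ley-Wild, Acar and Fluet [21] relate the cost of propagation under suitable choices to a trace edit distance. Our distances are machine-level versions of this idea. Keeping a time-ordered list of accesses for each location comes from imperative self-adjusting computation [2]. Other systems rely on programmer-supplied memo points or names [14, 15], allow out-of-order reuse in functional programs [20], or learn reusable fragments heuristically [17].

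***Edit distance.*** Jumping along diagonals goes back to Landau and Vishkin [19]. Their algorithm, and the random-walk alignment of [11], have costs quadratic in the distance. Fast approximations are known for explicit, preprocessed and dynamic strings [7, 9, 18, 22], several of them through hierarchies of shifts. These approximations have access to both strings, whereas computing the second string is our whole task. Our audits adapt the halving algorithm with randomly requested feedback from online learning [16]. Removing a maximal set of disjoint order violations is a standard device in monotonicity testing [13].

### 1.3 Model of Computation

We measure the work and span of our algorithms on a PRAM with words of $\Theta(\log N)$ bits. We use deterministic sorting and prefix sums. We also use 2-3 trees, on which a batch of $m$ searches, insertions or deletions takes $\tilde O(m)$ work and $\tilde O(1)$ span [23]. Subtree sums, minima and maxima can be maintained within these bounds. Logarithms in asymptotic bounds are taken to be at least $1$.

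## 2 Framework

***Threads.*** A program runs on a shared memory whose cells are addressed by words. The *input* is the initial memory, which has at most $N$ nonzero cells. The *state* of a thread consists of $O(1)$ words: a program counter, registers and a thread identifier. The root thread starts in a fixed state. A state determines the next *step*, which is one of the following:

- a local operation;
- a read or a write of one cell;
- a *fork*, which starts a left and a right child and suspends the parent until both have ended;
- an *end*.

The *label* of a step is its state, together with the value returned if it is a read. The label determines everything the step does, including the next state and the initial states of any children.

The identifier of a thread is fixed for its lifetime. Threads that can exist at the same time, because they are nested or parallel, must have different identifiers. Identifiers may otherwise be reused freely. The address of a thread's stack frame is a typical choice. For sequential programs this condition is vacuous.

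***Dependencies.*** We write $x\prec x'$ for the partial order generated by three rules: the steps of one thread are ordered, a fork precedes the steps of its children, and those steps precede the parent's next step. The span is the largest number of steps in a chain. A program is *race-free* if two accesses to one cell are comparable whenever one of them is a write. All schedules of such a program produce the same steps and labels. Randomized programs are covered by making their random bits part of the input.

***Traces.*** The *trace* of a run lists its labeled steps in *serial order*, in which a fork is followed by the left child, then the right child, then the rest of the parent. The *tail* $T(x)$ consists of $x$, the later steps of its thread, and all steps of threads that these fork, directly or indirectly. We use three facts.

**(F1)** The steps with a given state form a chain, because incomparable steps have different identifiers. The writes to a given cell also form a chain. Each such chain has at most $s$ steps.

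**(F2)** $T(x)$ is an interval of the trace, and $x$ precedes its other steps. Every predecessor of a step of $T(x)$ lies in $T(x)$ or precedes $x$.

**(F3)** The predecessors of $x$ form at most $s$ intervals, one for each thread on the path from the root to the thread of $x$. Each interval begins at the first step of its thread. It ends at the fork leading toward $x$, or just before $x$ in the case of $x$'s own thread. Symmetrically, the successors of $x$ form at most $s$ intervals.

***Updates.*** An update changes $k\ge1$ input cells. We call the old trace $X$ and the new trace $Y$. Change propagation must replace the stored copy of $X$ by $Y$. Any cell of the final memory can then be read in $\tilde O(1)$ time.

***Example.*** The following program computes subtree sums in place. A thread is identified by its node.

```
Sum(v):
  if v is not a leaf:
    l ← left[v];  r ← right[v]
    fork(Sum(l), Sum(r))
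    val[v] ← val[v] + val[l] + val[r]
```

A rotation changes only the steps of the two rotated nodes and of their parent thread. All other steps keep their labels, order and dependencies. A batch of $m$ rotations therefore has $\delta=O(m)$.

## 3 Change Propagation Algorithms

An *alignment* is a matching between steps of $X$ and steps of $Y$ that pairs equal labels and preserves serial order. Its *cost* is the number of unmatched steps in the two traces.

Both algorithms leave the stored trace intact while they compute an alignment, together with the labels of the unmatched steps of $Y$. They then *commit* it, by deleting the unmatched old steps and inserting the unmatched new ones. Data structures are deferred to Section 5.

### 3.1 Propagation by Search

***Serializing the program.*** Give every identifier an auxiliary *return cell*, which initially holds HALT. A fork writes the right child's initial state to the left child's return cell, writes the parent's next state to the right child's return cell, and continues as the left child. An end reads its own return cell and continues in the state found there.

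Every other thread created between a fork and the end of one of its children is nested in, or parallel to, that child. The child's return cell is therefore not overwritten too early. Thus a sequential machine that accesses $O(1)$ cells per step produces the trace in serial order. The *full label* of a step is its state together with the previous contents of all cells that it reads or writes in this machine.

***Cursors.*** Pad $X$ on both sides with dummy steps that do nothing and match nothing. A *cursor* $C$ at $(i,j)$ represents the old run after step $i$ and the new run after step $j$. Its *progress* is $j(C)=j$ and its *diagonal* is $i-j$. It is *finished* if $j=|Y|$. There are two operations, each of which returns a new cursor and leaves its argument usable.

- **Shift** changes $i$ by $+1$ or $-1$. Shifting by $d$ takes $|d|$ operations.
- **Advance** first adds to $i$ and $j$ the largest $\ell$ for which the next $\ell$ steps of the two runs have equal full labels. If the cursor is still unfinished, it then executes one step of the new run and adds $1$ to both $i$ and $j$.

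***The search.*** Let $B\ge64$ be a power of two. The procedure $\mathrm{Search}_r$ returns a cursor on the same diagonal as its argument, and never decreases progress. Every call uses fresh randomness.

**Algorithm 1: Searching for an alignment**

```
Search_0(C):
  shift C by −2B
  repeat 4B+1 times:  advance C;  shift C by +1
  shift C back to its original diagonal and return it

Search_r(C), for r ≥ 1:
  for each integer u in [−2B, 2B], let F_u be the procedure
      "shift by u·B^r;  apply Search_{r−1};  shift by −u·B^r"
  repeat log₂B times:  C ← Race(C, F)
  return C

Race(C, F):
  S ← {−2B, ..., 2B}
  while S is nonempty and C is unfinished:
    choose e uniformly from S;  C' ← F_e(C)
    with probability ρ = 1/(4B):                        // audit
      for each f in S:
        run F_f(C) afresh;  if its progress is ≤ j(C'), remove f from S
    C ← C'
  return C
```

Since the distance is unknown, we make trials $z=2,3,\dots$. Trial $z$ sets

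$$\log_2B=\max\{6,\lceil\sqrt{z\log_2 z}\,\rceil\},\qquad r=\lceil z/\log_2B\rceil,$$

and applies $\mathrm{Search}_r$ to the cursor at $(0,0)$. We stop when a trial returns a finished cursor.

***Extracting the alignment.*** Each cursor remembers its *history*, the sequence of operations that produced it from $(0,0)$. In the history of the finished cursor, the first part of each advance pairs an interval of $X$ with an interval of $Y$. We keep a pair of steps only if its old position exceeds every value that $i$ took earlier in the history. The kept pairs form an alignment, which we commit.

### 3.2 Propagation in Rounds

This algorithm does not use return cells or full labels.

***Names and twins.*** The $c$-th occurrence of a state $q$ in a trace has *name* $(q,c)$. The *twin* $\hat x$ of a step $x$ is the step with the same name in the other trace, if there is one.

The algorithm maintains a set of *executed* steps of $Y$ that is closed under predecessors. The *current* memory is the one produced by these steps. An unexecuted step is *ready* if all its predecessors are executed. The label of a ready step is determined by its state and the current memory. By (F1), its name is determined by the number of executed steps with that state.

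***Status of steps.*** Each executed step is either *copied* from its twin or *inserted*. Each old step starts out *live*. It becomes *reused* if it is copied, and *deleted* if the algorithm gives it up. We also use the following terms.

- A state is *touched* once some inserted or deleted step has that state.
- A cell is *touched* if the update changes it, or once some inserted or deleted step is a write to it.
- An old step is *blocked* if its state is touched or it writes to a touched cell.
- An old read is *stale* if its cell is touched and its recorded value differs from the current value.

**Algorithm 2: One round**

1. **Look up.** A ready step is a *candidate* if its twin exists, is live and has the same label.
2. **Clear.** Choose a maximal collection of disjoint pairs $(y,v)$, where $y$ is a candidate and $v$ is a live step with $v\prec\hat y$. Delete each such $v$. The unpaired candidates whose twins are still live are the *survivors*. Declare every other ready step inserted, and delete its twin if that is live.
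3. **Certify.** Apply the filter below to the survivors.
4. **Execute.** For each certified survivor $y$, execute all of $T(y)$ implicitly by copying the interval $T(\hat y)$. Execute every other ready step individually. Those that are survivors count as copied.

***The filter.*** By maximality, the twin of a survivor has no live predecessor. By (F2), the tails of these twins are therefore disjoint intervals. Sort them, and build a balanced binary tree with the survivors as leaves.

For a node $\nu$, let $m_\nu$ be its number of leaves, let $J_\nu$ be the smallest interval of $X$ containing the corresponding tails, and let $G_\nu$ be the set of cells with a stale read in $J_\nu$. Compute $G$ at the root by testing every touched cell, and proceed downward:

- If $|G_\nu|\ge m_\nu$, *abandon* $\nu$ and certify nothing below it.
- Otherwise, if $\nu$ is internal, test each cell of $G_\nu$ against the intervals of both children, and recurse.
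- Otherwise $\nu$ is a leaf $y$ with $G_\nu=\emptyset$. Certify $y$ if $T(\hat y)$ contains no blocked step.

***Restoring order.*** When the root thread ends, $Y$ is known as a sequence of pieces, each an inserted step or an interval of $X$. The copied intervals may be out of order. List the old positions of the copied steps in the serial order of $Y$, and extract an increasing subsequence by divide and conquer on the pieces.

To combine two increasing sequences, remove the last $t$ elements of the left one and the first $t$ elements of the right one, for the smallest $t$ that makes their concatenation increasing. The final sequence defines an alignment, which we commit.

## 4 Analysis

***Setting.*** Fix an update that changes $k$ cells, with traces $X$ and $Y$.

**Definition 4.1 (Trace edit distance).** An alignment is *structured* if $x\prec x'\iff y\prec y'$ for all matched pairs $(x,y)$ and $(x',y')$. The distance $\delta$ is $k$ plus the minimum cost of a structured alignment. The distance $\delta_0$ is $k$ plus the minimum cost of any alignment.

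Clearly $\big||X|-|Y|\big|\le\delta_0\le\delta$, and $\delta_0=\delta$ for sequential programs. The following costs are established in Section 5.

**Lemma 4.2 (Costs of the primitives).**

1. *The stored trace takes $O(N)$ words and can be built in $\tilde O(N)$ work and $\tilde O(s)$ span. Committing an alignment of cost $c$ takes $\tilde O(k+c)$ work and $\tilde O(1)$ span.*
2. *Creating the cursor at $(0,0)$ takes $\tilde O(k)$ time. Each cursor operation takes $\tilde O(1)$ time.*
3. *A round with $m$ ready steps, at the end of which $\tau$ cells and states are touched, takes $\tilde O(s(m+\tau))$ work and $\tilde O(s)$ span.*

### 4.1 Analysis of the Search

We first show that passing to full labels costs only a constant factor.

**Lemma 4.3.** *There is an alignment of cost at most $7\delta_0$ in which matched steps have equal full labels.*

*Proof.* Take an alignment of cost $c=\delta_0-k$, and remove each pair $(x,y)$ whose full labels differ. There are two kinds of such pairs.

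Suppose $x$ and $y$ write to a cell $a$ and overwrite different values. If neither has an earlier write to $a$, then the update changed $a$, and we charge the pair to $a$. Otherwise consider the latest earlier write to $a$ in each trace. If all of these that exist were matched, order preservation would force both to exist and to be matched to each other. They would then write the same value. So one of them is unmatched, and we charge the pair to it. A step writes at most two cells, so it is charged at most twice.

Suppose instead that $x$ and $y$ are ends that read different values. The value read is the state of the next step in the trace, or HALT if there is none. By the same argument, one of the next steps exists and is unmatched. Each step is charged at most once in this way.

At most $3c+k$ pairs are removed, so the new cost is at most $7c+2k$. ∎

View this alignment as a lattice path from $(0,0)$ to $(|X|,|Y|)$, with a diagonal edge for each matched pair and an axis-parallel edge for each unmatched step. Cut the path after each axis-parallel edge. This gives $P\le7\delta_0+1$ segments.

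Let $d_p$ be the diagonal on which segment $p$ starts, and let $b_p$ be the progress at its end. Set $b_0=0$, and set $b_p=|Y|$ and $d_p=d_P$ for $p>P$. Then $d_1=0$ and $|d_{p+1}-d_p|\le1$. Moreover,

$$\text{an advance on diagonal } d_p \text{ from progress at least } b_{p-1} \text{ reaches progress at least } b_p. \tag{1}$$

**Lemma 4.4 (Racing).** *Race makes $O(B\log B)$ calls in expectation. Suppose that $\mu_0\le\dots\le\mu_B\le|Y|$ and that the initial progress is at least $\mu_0$. Suppose also that some procedure $F_*$ has the following property for every $1\le h\le B$: from any cursor on the initial diagonal with progress in $[\mu_{h-1},\mu_h)$, it reaches $\mu_h$ with probability at least $1-1/B$. Then Race reaches $\mu_B$ with probability at least $1/2$.*

*Proof.* Let $M=4B+1$. Condition on the start of an iteration, and let $f$ be uniform in $S$. Then $j(C')$ and the progress of a fresh call $F_f(C)$ are independent and identically distributed. The latter is thus at most the former with probability at least $1/2$. Since the audit coin is independent, the iteration removes at least $\rho|S|/2$ indices in expectation.

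Let $Z_t$ be $|S|$ at the start of iteration $t=0,1,\dots$, or $0$ if the loop has ended. Then $\mathbb E Z_t\le M(1-\rho/2)^t$, and the expected number of iterations is at most

$$\sum_{t\ge0}\min\{1,\;M(1-\rho/2)^t\}\le(2/\rho)(\ln M+2).$$

Hence there are at most $2(\ln M+2)$ audits in expectation. The expected number of calls made by audits is $\rho\sum_t\mathbb E Z_t\le2M$. This proves the first claim.

If Race stops before reaching $\mu_B$, then $S$ is empty. So $*$ was removed in an iteration that started with progress in some $[\mu_{h-1},\mu_h)$. In that iteration, either $j(C')\ge\mu_h$, or the audit's call to $F_*$ failed to reach $\mu_h$.

At most $B$ iterations cross one of $\mu_1,\dots,\mu_B$, and the audit coin is tossed after $C'$ is fixed. The first event therefore has probability at most $\rho B=1/4$. The second has probability at most $1/B$ times the expected number of audits. For $B\ge64$ this is at most $2(\ln(4B+1)+2)/B\le1/4$. ∎

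**Lemma 4.5.** *Suppose that $C$ has progress at least $b_p$, and that its diagonal is within $2B^{r+1}$ of $d_{p+1}$. Then $\mathrm{Search}_r(C)$ reaches progress $b_{p+B^r}$ with probability at least $1-1/B$. On every cursor, its expected number of operations is at most $\lambda^{r+1}B^{r+2}$, where $\lambda=O(\log^2B)$.*

*Proof.* For $r=0$, one of the advances takes place on diagonal $d_{p+1}$, and (1) applies.

For $r\ge1$, let $d$ be the diagonal of $C$. Choose $u\in[-2B,2B]$ with $|d+uB^r-d_{p+1}|\le B^r$. Then all of $d_{p+1},\dots,d_{p+B^r}$ are within $2B^r$ of $d+uB^r$. By induction, $F_u$ satisfies the hypothesis of Lemma 4.4 with $\mu_h=b_{p+hB^{r-1}}$. Whatever the earlier races did, each race therefore reaches $\mu_B=b_{p+B^r}$ with probability at least $1/2$. All $\log_2B$ races fail with probability at most $1/B$.

Let $W_r$ be the supremum over cursors of the expected number of operations, including bookkeeping. Whether a call is made is decided before its coins are tossed. So, for a constant $\kappa\ge1$,

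$$W_0\le\kappa B,\qquad W_r\le\kappa B\log^2B\,\big(W_{r-1}+B^{r+1}\big),$$

where the term $B^{r+1}$ pays for the shifts. The bound follows by induction with $\lambda=2\kappa\log^2B$. ∎

*Proof of Theorem 1.2(a).* In trial $z$ we have $2^z\le B^r\le2^zB$ and $\lambda^{r+1}B^3=2^{O(\sqrt{z\log z})}$. The trial therefore makes $2^{z+O(\sqrt{z\log z})}$ operations in expectation.

Once $2^z\ge P$, Lemma 4.5 with $p=0$ shows that each trial finishes with probability at least $63/64$. The ratio of the cost bounds for successive trials tends to $2$. Summing over the trials gives $\delta_0\,2^{O(\sqrt{\log\delta_0\log\log\delta_0})}$ expected operations. Every cursor represents a true prefix of the new run, so randomness affects only the running time.

It remains to bound the cost of the extracted alignment. Suppose the finished cursor has a history of $L$ operations, and let $H$ be the running maximum of $i$ along that history. The nonnegative quantity $H-i$ increases only at a backward shift, and then by $1$. It decreases by $1$ at every pair that we do not keep. Also, each advance executes at most one step explicitly.

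Hence at most $L$ steps of $Y$ are unmatched, and the alignment costs at most $2L+\delta_0$. The label of each unmatched new step was either computed explicitly or can be read from the old step it was paired with. Lemma 4.2 completes the proof. ∎

### 4.2 Analysis of the Rounds

We begin with correctness.

**Lemma 4.6 (Correctness).** *The following invariants hold between rounds.*

- **(I1)** *The reused steps are exactly the twins of the copied steps, and have the same labels. The twin of an inserted step, if it exists, is deleted.*
- **(I2)** *No reused step has a live predecessor.*
- **(I3)** *An untouched cell holds the value of its last reused write, or its input value if it has no reused write.*

*Moreover, whenever $y$ is certified, $T(y)$ and $T(\hat y)$ agree step by step in labels and names.*

*Proof.* The invariants hold initially. Assume that they hold at the start of a round. Clearing changes neither the executed steps nor the reused steps, and it preserves (I2) and (I3).

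Let $y$ be certified and let $x=\hat y$. No step of $T(x)$ is deleted, since deleted steps are blocked. None is reused, by (I2) and because $x$ is live. So all of $T(x)$ is live.

Consider an undeleted step $w\notin T(x)$ that is comparable with some $x'\in T(x)$. If $w$ comes before $T(x)$, then $w\prec x$ by (F2). Since $x$ has no live predecessor, $w$ is reused. If $w$ comes after $T(x)$, then $x'\prec w$, and $w$ is live by (I2). We apply this observation twice.

- Suppose $x'$ reads an untouched cell. Every write to that cell is undeleted and comparable with $x'$, so its reused writes are exactly those before $T(x)$. By (I3), the cell now holds the value it had just before $x$ in the old serial run.
- The state of any $x'\in T(x)$ is untouched. By (F1), its reused occurrences are exactly those before $T(x)$. By (I1), their number equals the number of executed steps with that state.

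Now run the thread of $y$ to its end, serially, from the current memory. This is a legal continuation of the schedule, so it produces $T(y)$. It starts in the same state as $T(x)$, and we claim by induction that it repeats every label.

A read of an untouched cell agrees because the cell started with the same value and has since received the same writes. A read of a touched cell agrees because it is not stale and $T(x)$ contains no write to that cell. The second item above shows that the names agree as well.

Tails of distinct ready steps are mutually parallel, so by race-freedom they do not interfere. Invariant (I1) follows. Invariant (I2) follows from (F2), because the twins of survivors have no live predecessors.

For (I3), the reused writes to an untouched cell form a prefix of its chain of writes, by (I2). All writes to that cell in this round come from one ready step or one tail. They copy, in order, live writes that lie beyond the prefix. The last of them is therefore the last reused write. ∎

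For the cost, fix an optimal structured alignment. Call a step *good* if every occurrence of its state, in both traces, is matched. Call it *bad* otherwise. By order preservation, a good step is matched to its twin. At most $\delta$ states have an unmatched occurrence, so by (F1) the number of bad steps is at most

$$\beta=2s\delta.$$

**Lemma 4.7.** *Over all rounds, at most $3\beta$ steps are inserted and at most $4\beta$ are deleted.*

*Proof.* Consider a pair $(y,v)$ chosen during clearing, and suppose that both steps are good. Since $v\prec\hat y$ and the alignment is structured, $\hat v\prec y$. Thus $\hat v$ was executed in an earlier round, and (I1) says that $v$ is not live. This is a contradiction, so every pair contains a bad step. No step belongs to two pairs, even in different rounds. There are therefore at most $\beta$ pairs.

An inserted step that is good and unpaired has a twin with the same label, and this twin had ceased to be live. By (I1) the twin was not reused, so it was deleted as a member of a pair. Hence every inserted step is bad, is paired, or has a paired twin. Every deleted step is paired or is the twin of an inserted step. ∎

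In particular, $O(\beta)$ states and cells are ever touched. By (F1), $O(s\beta)$ steps are ever blocked.

**Lemma 4.8.** *In each round, only $O(s\beta)$ ready steps are not certified.*

*Proof.* At most $3\beta$ ready steps fail to survive. The survivors' twins have disjoint tails, so $O(s\beta)$ of those tails contain a blocked step. It remains to count the survivors below abandoned nodes. The intervals $J_\nu$ of these nodes are pairwise disjoint.

Abandoned nodes with only bad survivors account for at most $\beta$ survivors. Let $\mathcal A$ be the set of the other abandoned nodes. They account for at most $\sum_{\nu\in\mathcal A}|G_\nu|$ survivors. For each $\nu\in\mathcal A$ and $a\in G_\nu$, choose a stale read of $a$ in $J_\nu$ as a *witness*. The witnesses are distinct, so at most $\beta$ of them are bad. It suffices to show that each touched cell $a$ has at most $4s$ good witnesses.

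In $Y$, let $w^-$ be the last executed write to $a$, and let $w^+$ be the first unexecuted write to $a$. Define

$$Z=\{y: y\prec w^-\}\ \cup\ \{y: w^+\prec y\},$$

omitting a set if the corresponding write does not exist. The set $Z$ has three properties.

1. It is a union of at most $2s$ intervals, by (F3).
2. It contains no ready step, since each of its steps is executed or has an unexecuted predecessor.
3. It contains the twin of every good witness for $a$. Indeed, a read of $a$ outside $Z$ lies after $w^-$ and before $w^+$ by race-freedom, and so returns the current value.

Suppose that three good witnesses for $a$ have their twins in the same interval of $Z$. They belong to three different nodes of $\mathcal A$. The middle node has a good survivor $y$, and $\hat y$ lies between the two outer witnesses in $X$. By order preservation, $y$ lies between their twins in $Y$. Then $y\in Z$, contradicting property 2. So each interval of $Z$ accounts for at most two good witnesses. ∎

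*Proof of Theorem 1.2(b).* Every round executes all ready steps, so there are at most $s$ rounds. By Lemma 4.8, $O(s^2\beta)=O(s^3\delta)$ steps are executed individually.

Each certified tail ends either the root thread or a thread whose fork was executed individually. The total number of ready steps over all rounds is therefore also $O(s^3\delta)$. By Lemmas 4.2 and 4.7, the rounds take $\tilde O(s^4\delta)$ work and $\tilde O(s^2)$ span. By Lemma 4.6 they describe $Y$ correctly, in $O(s^3\delta)$ pieces.

A backward sweep over the rounds computes the size of the tail of each step that was ready in some round. A forward sweep then gives the position of every piece in $Y$. While restoring order, we represent sequences as arrays of intervals with prefix sums of their lengths, and find each $t$ by binary search. These computations take $\tilde O(s^3\delta)$ work and $\tilde O(s)$ span.

Consider a combination with $t\ge1$. By minimality, the $t$-th last element on the left exceeds the $t$-th element on the right. The removed elements thus form $t$ disjoint inversions. Each inversion contains a bad step, because good steps keep their order. So at most $2\beta$ elements are removed in total.

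At most $5\beta$ steps of $Y$ are then unmatched. The alignment costs at most $10\beta+\delta$, and committing it is within the stated bounds. ∎

### 4.3 Combining the Algorithms

*Proof of Theorem 1.1.* Run the search with a budget of $Q=s^{4+4/\varepsilon}$ operations, counting $k$ for the initial cursor. If it finishes, commit its alignment in parallel. Otherwise discard it and propagate in rounds. In both cases the span is $\tilde O(Q)$. Without a budget, the search would make $O(\delta^{1+\varepsilon})$ operations in expectation.

If $\delta^\varepsilon\ge s^4$, then $Q\le\delta s^4$, and the total work is $\tilde O(\delta s^4)$.

If $\delta^\varepsilon<s^4$, then $\delta s^4\le Q$, so the rounds would cost $\tilde O(Q)$. By Markov's inequality, they are needed with probability $O(\delta^{1+\varepsilon}/Q)$. The expected work is therefore $\tilde O(\delta^{1+\varepsilon})$.

These bounds hold for every stored trace and every update, and use only fresh random bits. The initial run and the space are covered by Lemma 4.2. ∎

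***Comparison to computation distance.*** Anderson et al. [6] obtain $O(W_\Delta+R_\Delta h)$ expected work and $O(sh)$ span with high probability. Here $R_\Delta$ counts the outermost reads whose values change, $W_\Delta$ is the total work beneath them, and $h$ is the height of their trace tree.

When $h=O(\log N)$, as in their examples, threads and allocated cells can be addressed by their positions in that tree. The steps outside the affected reads then form a structured alignment, so $\delta=O(k+W_\Delta)$. The gap in the other direction can be linear. In the direct translation of Sum into their framework, the recursive calls lie beneath the reads of the child pointers. A rotation at the root then has $W_\Delta$ proportional to the size of the tree, while $\delta=O(1)$.

Our gain is thus in the class of programs and in the distance. Where their framework applies and $W_\Delta=\Theta(\delta)$, their overheads can be smaller than ours.

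## 5 Implementation

This section proves Lemma 4.2.

***The stored trace.*** We keep the input in a search tree. We keep the steps, in serial order, in a 2-3 tree with parent pointers and subtree sizes, which converts between steps and positions. Secondary trees list, in serial order, the occurrences of each state, the writes to each cell, and the reads of each cell. Return cells are included. The read list of an ordinary cell also stores the minimum and maximum recorded value in each subtree.

In $\tilde O(1)$ time we can then find the step with a given name, the value of a cell at a given position, or the next access to a cell. We can also test whether an interval contains a read of a given cell whose value differs from a given value.

To recover the fork structure, give each fork weight $2$, each end weight $-1$, and every other step weight $0$. The *level* of a position is the total weight before it. All steps of one thread have the same level $e$, and its left and right children have levels $e+2$ and $e+1$.

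Thus $T(x)$ ends just before the first later position of smaller level. The fork that created the thread of $x$ is the last earlier step of smaller level. A left child begins just after that fork, and a right child begins just after the left child ends. Subtree sums and minimum prefix sums answer these queries in $\tilde O(1)$ time. We can therefore list the predecessor intervals of (F3) in $\tilde O(s)$ time.

***Building and committing.*** The initial run records its steps, computes their serial positions by two sweeps, and sorts them into the lists.

To commit, we update the input tree and remove the unmatched old steps from the secondary trees. We then edit the main tree and add the unmatched new steps to the secondary trees. Matched steps keep their labels and relative order, so they need no changes. The structure depends only on the input and the sequence of labels, so the committed alignment need not be structured. This proves part 1.

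***Cursors.*** A cursor stores $i$, $j$, the state of the new run, a link to its history, and the set $D$ of cells on which the two memories differ. Each entry of $D$ holds the cell's value in the new run, and the position of its first old access after $i$ (or $\infty$). We store $D$ in a search tree that maintains the minimum of these positions, made persistent by path copying [12]. Initially $D$ consists of the $k$ changed cells. A value in the new memory is found in $D$, or else in the old trace at position $i$.

Crossing one old step in either direction, or executing one new step, affects only the entries of the $O(1)$ cells that the step accesses. We recompute those entries.

In an advance, $\ell=0$ if the next old step is a dummy or the two states differ. Otherwise the two machines take identical steps until they halt or are about to access a cell of $D$. At such an access their full labels differ. So the minimum stored position, or the end of $X$, determines $\ell$, and no entry of $D$ changes during the jump. This proves part 2.

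***Rounds.*** We store the non-live positions as disjoint intervals in a tree with subtree lengths. This supports counting and selecting live steps. Each fork that is executed individually keeps a record of which children have ended, and these records yield the ready steps of the next round.

By (I2), the reused writes of an untouched cell form a prefix of its list, as do the reused occurrences of an untouched state. Binary search, with (I1) and (I3), gives the current value or count.

When a cell or state is first touched, we copy its value or count from the start of the round into a table. From then on only individually executed steps can change it, because certified tails contain no blocked step. By (F1), the blocked positions can be listed and sorted in $\tilde O(s\tau)$ work.

The filter makes at most $\tau$ tests at the root and fewer than $2m_\nu$ at each node that it expands. It takes $\tilde O(m+\tau)$ work and $\tilde O(1)$ span.

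***Clearing.*** We process the predecessor intervals of the candidates' twins in at most $s$ phases, one for each thread depth. In a phase, group the still unpaired candidates by their twins' ancestor thread at that depth, if there is one. Intervals from different groups are disjoint, and intervals within a group share their left endpoint.

Sort a group by right endpoint, and let $n_1\le n_2\le\cdots$ be the numbers of live steps in its intervals. Let each candidate in turn take the leftmost untaken live step of its interval, if there is one. The number $t_i$ of steps taken by the first $i$ candidates satisfies $t_0=0$ and $t_i=\min\{t_{i-1}+1,n_i\}$. Therefore

$$t_i=i+\min\Big\{0,\ \min_{1\le i'\le i}(n_{i'}-i')\Big\},$$

and one prefix-minimum computation finds all the pairs. We delete the taken steps before the next phase.

A candidate left unpaired has no live step remaining in its interval, so the final collection is maximal. Each phase takes $\tilde O(m)$ work and $\tilde O(1)$ span. This proves part 3. ∎

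## 6 Hardness of Reordering

In the Orthogonal Vectors problem, we are given sets $U$ and $V$ of $m$ Boolean vectors, and must decide whether some $u\in U$ and $v\in V$ have disjoint supports. The randomized Orthogonal Vectors Hypothesis states that for every $\eta>0$ there is a $c$ such that no bounded-error algorithm solves the problem in dimension $c\log m$ in $O(m^{2-\eta})$ time. It follows from the randomized Strong Exponential Time Hypothesis [24].

*Proof of Theorem 1.3.* The input consists of nonzero vectors $u_1,\dots,u_n\in\{0,1\}^d$ and a vector $v\in\{0,1\}^d$, where $d=\lceil\log^2n\rceil$. Cells $z_1,\dots,z_n$ initially hold $0$.

```
Mark(t):  for all i in parallel:  if u_i[t] = 1 then z_i ← 1
Check():  output the AND of z_1, ..., z_n, using a balanced fork tree
Main():   for t = 1, ..., d:  if v[t] = 1 then Mark(t)
          Check()
          for t = 1, ..., d:  if v[t] = 0 then Mark(t)
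```

Each call runs in a child thread, whose sibling ends immediately. The initial states and identifiers of these threads depend only on the procedure and its argument. Their descendants also carry their index ranges. The program is race-free, repeats no state, and has $N=\Theta(nd)$ and span $O(d\log n)$. It outputs $1$ exactly when no $u_i$ is orthogonal to $v$.

Consider the update from the all-ones vector to $v$, and suppose that no $u_i$ is orthogonal to $v$. Each Mark$(t)$ occurs once in both runs, with the same labels. Check finds all $z_i=1$ in both runs, so it also has the same labels. Only the $O(d)$ steps of the root thread can differ. Hence $\delta_{\rm set}=O(d)$.

Suppose a data structure as in the theorem exists, with preprocessing time $O(N^\alpha)$ for some $\alpha\ge1$. We may assume $\gamma\le1$. It handles every update of the kind above in expected time at most some $R=\tilde O(n^{1-\gamma})$.

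Take an instance $U,V$ of dimension $c\log m$. If $U$ contains the zero vector, the answer is immediate. Otherwise divide $U$ into groups of $n=\lceil m^{1/\alpha}\rceil$ vectors, repeating vectors to fill the last group. Pad the dimension to $d$ with zeros, which is possible for large $m$. For each group, preprocess $O(\log m)$ independent copies of the data structure on the all-ones vector.

For each $v\in V$ and each copy, run the update for at most $2R$ steps, read the output if it finishes, and undo all changes. If some copy for a group finishes, we learn whether that group contains a vector orthogonal to $v$. If none finishes, we report that it does. When the group contains no such vector, each copy finishes with probability at least $1/2$. So all reports are correct with high probability.

The total time is

$$\tilde O\big((m/n)(n^\alpha+mn^{1-\gamma})\big)=\tilde O\big(m^{2-\gamma/\alpha}\big).$$

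The exponent does not depend on $c$, which contradicts the hypothesis. ∎

## 7 Conclusion

We showed that every deterministic race-free fork-join program can be updated in work almost linear in the edit distance between its runs, and in span polynomial in its own span, up to logarithmic factors. The algorithm finds the correspondence between the runs itself. To obtain a dynamic algorithm, it is therefore enough to prove that a cheap correspondence exists. Under the Orthogonal Vectors Hypothesis, no such guarantee holds when the order of steps is ignored.

Two limitations remain. Our span bound is useful only when $s$ is small, and we do not know whether almost linear work is compatible with span $sN^{o(1)}$. Our distances also compare addresses and identifiers literally, so they are small only for programs that allocate memory in a stable way. Extending the bounds to traces compared up to renaming remains open.
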